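\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\title[Observation of vibrating systems at finitely many instants]{Observation of loaded strings and general vibrating systems at finitely many instants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem*{rks}{Remarks}

\begin{document}
\begin{abstract}
We study the loss of derivatives that occurs when the initial state of a vibrating system is estimated by its positions at $n$ instants. A.~Vest found the optimal loss for the string without potential and $n=2$. For the string with an arbitrary real integrable potential and any $n\ge2$, we prove that the optimal loss is $1/(n-1)$ and that it is attained on a null set of full Hausdorff dimension. For each larger loss we compute the dimension of the exceptional set. For $n\ge3$ and any equation $y''+Ay=0$, with $A$ self-adjoint, unbounded and bounded below, an integral test on the spectrum decides whether almost all or almost no choices of instants allow a given loss. For $n=2$ this test fails in general, and we find the almost sure threshold under a separation assumption on the frequencies.
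\end{abstract}
\maketitle

\section{Introduction}
Let $q\in L^1(0,\pi)$ be real-valued. We consider the loaded string
\begin{equation}\label{string}
\begin{cases}
y''-y_{xx}+q(x)y=0 & \text{in } \R\times(0,\pi),\\
y=0 & \text{on }\R\times\{0,\pi\},\\
y(0)=y_0, \quad y'(0)=y_1 & \text{in }(0,\pi),
\end{cases}
\end{equation}
whose position is recorded at $n=m+1\ge2$ instants $t_0,\ldots,t_m$. We ask for which instants these records control the initial data, in the sense that\footnote{The norms $\|\cdot\|_s$ are defined in section \ref{setting}. For \eqref{string} and $s=1,0,-1$, they are equivalent to the norms of $H^1_0$, $L^2$ and $H^{-1}$.}
\begin{equation}\label{observation}
\|y_0\|_s+\|y_1\|_{s-1}\le c\big(\|y(t_0)\|_r+\cdots+\|y(t_m)\|_r\big)
\end{equation}
with a constant $c$ independent of the data. The answer depends on $r$ and $s$ only through the \emph{loss} $\alpha:=r-s$, which we always take positive.

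\begin{deff}
Following \cite{Vest}, we call the tuple $(t_0,\ldots,t_m)\in\R^n$ \emph{strategic} (for the loss $\alpha$) if \eqref{observation} holds.
\end{deff}

Observation at fixed instants was considered by A.~I.~Egorov \cite{Egorov} for beams. A.~Szij\'art\'o and J.~Heged\H us \cite{SH12,SH13} studied it for strings, when $(t_1-t_0)/\pi$ is rational. A.~Vest \cite{Vest} related it to Diophantine approximation. His main theorem concerns $q=0$ and $n=2$: the set of strategic pairs is empty if $\alpha<1$, null and of full Hausdorff dimension if $\alpha=1$, and of full measure if $\alpha>1$. He also showed that a pair which is strategic for $\alpha=1$ remains so for a small constant $q>0$. For larger constants he obtained pairs of close instants, under a non-resonance assumption. For $q=0$ and $n$ instants he gave examples with the loss $1/(n-1)$. More recently, J.~Christensen, F.~Gonzalez, T.~Kakehi and J.~Wang \cite{CGKW} studied smooth waves with three prescribed positions on Euclidean and noncompact symmetric spaces, and with two on spheres. In that setting the obstruction comes from rational and Liouville numbers.

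Our aim is to extend Vest's theorem to all potentials and all $n$, and then to find what becomes of its metric part for a general system. The difficulty is that the frequencies are no longer integers, so that we have to approximate by fractions with \emph{real denominators}.

\bigskip
The paper is arranged as follows.

In section \ref{setting}, we introduce the abstract equation $y''+Ay=0$ and translate \eqref{observation} into a condition on its frequencies.

In section \ref{loaded}, we treat the \emph{loaded string}, with no assumption on the size or the sign of $q$ (see Theorem \ref{MRstring}):
\begin{quote}
\emph{No tuple is strategic if $\alpha<1/(n-1)$. If $\alpha=1/(n-1)$, the strategic tuples form a null set which has full dimension in every nonempty open set. If $\alpha>1/(n-1)$, the non-strategic tuples form a set of dimension $1+n/(1+\alpha)$, which is less than $n$.}
\end{quote}

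In section \ref{more}, we observe an \emph{arbitrary system} at three or more instants. Its spectrum need not be discrete. Let $\Sigma_\alpha$ be the union of the intervals of radius $\om^{-\alpha}$ centered at the frequencies $\om\ge2$. We prove (see Theorem \ref{MRgeneral}, which also contains a dimension formula):
\begin{quote}
\emph{Let $n\ge3$. Almost every tuple is strategic if $\int_{\Sigma_\alpha}x^{-(n-2)\alpha}\ud x$ converges, and almost no tuple is strategic if it diverges.}
\end{quote}
The key step extends to real denominators a theorem of P.~X.~Gallagher \cite{Gallagher} on simultaneous approximation.

In section \ref{two}, we show that this test is false for $n=2$ and prove a substitute for $\alpha<1$. We deduce the following (see Corollary \ref{gap}):
\begin{quote}
\emph{Let $n\ge2$. Assume that the frequencies are uniformly separated, with exponent of convergence $d$. Almost every tuple is strategic if $\alpha>d/(n-1)$, and almost none is if $\alpha<d/(n-1)$.}
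\end{quote}

Section \ref{other} contains applications to beams, plates and membranes. For instance, for every hinged rectangular plate and two instants, the almost sure threshold is $2$ space derivatives. The sufficient condition given in \cite{Vest} for general rectangles requires more than $4$.

\section{Setting and notations}\label{setting}
Let $A$ be a self-adjoint operator in a complex Hilbert space $H$. We assume throughout that $A$ is unbounded and bounded below. We set $\langle\lambda\rangle:=(1+|\lambda|)^{1/2}$ and $\|u\|_s:=\|\langle A\rangle^su\|_H$. We denote by $D^s$ the completion, for this norm, of the space of vectors with bounded spectral support. For $(y_0,y_1)\in D^r\times D^{r-1}$, the solution of
\begin{equation*}
y''+Ay=0,\qquad y(0)=y_0,\quad y'(0)=y_1
\end{equation*}
is $y(t)=C(t,A)y_0+S(t,A)y_1\in D^r$, where $C(t,\lambda):=\cos(t\sqrt\lambda)$ and $S(t,\lambda):=\sin(t\sqrt\lambda)/\sqrt\lambda$ are entire in $\lambda$. A tuple is strategic if \eqref{observation} holds for all such data. The string corresponds to the Dirichlet realization of $-\partial_x^2+q$. For constant $q$, the spaces $D^s$ are those of \cite{Vest}.

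The set of \emph{frequencies} and the vector of time differences are
\begin{equation*}
\Sigma:=\{\om>0:\om^2\in\spec A\},\qquad \xi:=\frac1\pi(t_1-t_0,\ldots,t_m-t_0)\in\R^m.
\end{equation*}
We define two subsets of $\R^m$ by\footnote{For $x\in\R^m$, $|x|$ is the maximum norm, $\|x\|$ is the distance to $\Z^m$ for this norm, and $B(x,\rho)$ is the open ball for this norm. We write $|E|$ for the Lebesgue measure of a set and $\dim E$ for its Hausdorff dimension. The notation $X\asymp Y$ means that $X=O(Y)$ and $Y=O(X)$.}
\begin{equation*}
R:=\{\xi:\om\xi\in\Z^m\text{ for some }\om\in\Sigma\},\qquad
W_\alpha:=\Big\{\xi:\liminf_{\om\in\Sigma,\ \om\to\infty}\om^\alpha\|\om\xi\|=0\Big\}.
\end{equation*}
The next statement is the general form of the reduction used in \cite{Vest}.

\begin{prop}\label{reduction}
A tuple is strategic if and only if $\xi\notin R\cup W_\alpha$.
\end{prop}
\begin{proof}
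For $\lambda\in\R$ and $(a,b)\in\C^2$, let $z(t):=aC(t,\lambda)+b\langle\lambda\rangle S(t,\lambda)$, and set
\begin{equation*}
g(\lambda):=\min_{|a|^2+|b|^2=1}\Big(\sum_{j=0}^m|z(t_j)|^2\Big)^{1/2}.
\end{equation*}
The function $g$ is continuous. With $u_0:=\langle A\rangle^sy_0$ and $u_1:=\langle A\rangle^{s-1}y_1$, we have
\begin{equation*}
\langle A\rangle^ry(t)=\langle A\rangle^\alpha\big(C(t,A)u_0+\langle A\rangle S(t,A)u_1\big).
\end{equation*}
Hence \eqref{observation} is equivalent to
\begin{equation}\label{scalar}
\inf_{\lambda\in\spec A}\langle\lambda\rangle^\alpha g(\lambda)>0.
\end{equation}
Indeed, sufficiency follows by representing $A$ as a multiplication operator. For necessity, take $(u_0,u_1)=(ae,be)$, where $e$ is a unit vector with spectral support in $(\lambda-\eps,\lambda+\eps)$, and let $\eps\to0$.

If $\lambda=\om^2$ with $\om>0$, then $z(t)=a'\cos\om(t-t_0)+b'\sin\om(t-t_0)$. The map $(a,b)\mapsto(a',b')$ is a linear bijection, and $|a'|^2+|b'|^2=|a|^2+(1+\om^{-2})|b|^2$. By the triangle inequality and $|\sin\pi x|\asymp\|x\|$,
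\begin{equation*}
\sum_{j=0}^m|z(t_j)|^2=|a'|^2+\sum_{j=1}^m|a'\cos\pi\om\xi_j+b'\sin\pi\om\xi_j|^2\asymp|a'|^2+|b'|^2\|\om\xi\|^2,
\end{equation*}
with constants depending only on $m$. Thus $g(\om^2)=0$ exactly when $\om\xi\in\Z^m$, and $g(\om^2)\asymp\|\om\xi\|$ for $\om\ge1$. So \eqref{scalar} fails if $\xi\in R\cup W_\alpha$.

Conversely, let $\xi\notin R\cup W_\alpha$. In particular $\xi\ne0$. For $\lambda\le0$, a nonzero solution of $z''+\lambda z=0$ vanishes at most once, so $g(\lambda)>0$. Therefore $g>0$ on $\spec A$, and $\langle\lambda\rangle^\alpha g(\lambda)$ is bounded away from zero for large $\lambda\in\spec A$. The remaining part of the spectrum is compact, and \eqref{scalar} follows.
\end{proof}

The map $(t_0,\ldots,t_m)\mapsto(t_0,\xi)$ is a linear isomorphism, and $\dim(\R\times E)=1+\dim E$ for a nonempty Borel set $E$ (see \cite[Chapter 7]{Falconer}). We may therefore study measure and dimension in the variable $\xi$. The set $R$ is countable if $\Sigma$ is countable. It always lies in a countable union of lines through the origin, so it is null if $m\ge2$. If $m=1$, it is null as soon as $|\Sigma|=0$.

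To handle general spectra, we set
\begin{equation*}
\Sigma_\alpha:=\bigcup_{\om\in\Sigma,\ \om\ge2}(\om-\om^{-\alpha},\om+\om^{-\alpha}).
\end{equation*}
Among these intervals we choose a maximal disjoint family $(\nu_j-\delta_j,\nu_j+\delta_j)$, where $\nu_j\in\Sigma$ and $\delta_j=\nu_j^{-\alpha}$. This family is infinite and locally finite, so we may assume that $\nu_j$ increases to infinity.

\begin{lem}\label{discrete}
Let $m\ge1$.
\begin{itemize}
\item[(a)] For $e\in\R$, the integral $\int_{\Sigma_\alpha}x^e\ud x$ converges if and only if $\sum\nu_j^{e-\alpha}$ does. Moreover, $|\Sigma_\alpha\cap[1,K]|=O\big(\sum_{\nu_j\le K+3}\delta_j\big)$.
\item[(b)] If $\sigma>0$ and $\sum\nu_j^{m-\sigma(1+\alpha)}<\infty$, then $W_\alpha$ has zero $\sigma$-dimensional Hausdorff measure.
\end{itemize}
\end{lem}
\begin{proof}
Let $\om\in\Sigma$, $\om\ge2$. By maximality, $|\om-\nu_j|<\om^{-\alpha}+\delta_j<2$ for some $j$. Then $\nu_j\le2\om$, so $\om^{-\alpha}\le2^\alpha\delta_j$. Hence every point of $\Sigma_\alpha$ is within $\min\{3,(1+2^{\alpha+1})\delta_j\}$ of some $\nu_j$. Since $\Sigma_\alpha\subset(1,\infty)$ contains the chosen disjoint intervals, this gives (a).

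If in addition $\|\om\xi\|\le\om^{-\alpha}$, then $\|\nu_j\xi\|\le(1+2^\alpha)(1+|\xi|)\delta_j$. Thus each point of a bounded part of $W_\alpha$ belongs, for infinitely many $j$, to a fixed union of $O(\nu_j^m)$ balls of radius $O(\nu_j^{-1-\alpha})$. This gives (b).
\end{proof}

\section{Observability of the loaded string ($q\in L^1$)}\label{loaded}
\begin{thm}\label{MRstring}
Consider \eqref{string} with a real potential $q\in L^1(0,\pi)$, and let $n\ge2$.
\begin{itemize}
\item[(a)] If $\alpha<1/(n-1)$, no tuple is strategic.
\item[(b)] If $\alpha=1/(n-1)$, the set of strategic tuples is null, and its intersection with any nonempty open subset of $\R^n$ has dimension $n$. The same holds for the tuples that are strategic for all the potentials of a given nonempty countable family.
\item[(c)] If $\alpha>1/(n-1)$, the set of non-strategic tuples has dimension $1+n/(1+\alpha)$. In particular, it is null.
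\end{itemize}
\end{thm}

We only need one classical property of the eigenvalues $\lambda_1<\lambda_2<\cdots$ of the string.

\begin{lem}\label{prufer}
There are $M>0$ and $k_0\ge1$ such that, for $k\ge k_0$, we have $\lambda_k=\om_k^2$ with $\om_k\ge k/2$ and $|\om_k-k|\le M/k$.
\end{lem}
\begin{proof}
Suppose that $\lambda_k=\om_k^2$ with $\om_k>0$, which is true for large $k$. Write a real eigenfunction with $u'(0)>0$ in Pr\"ufer's form $u=\rho\sin\theta$, $u'=\om_k\rho\cos\theta$, with $\theta(0)=0$. Then $\theta'=\om_k-\om_k^{-1}q\sin^2\theta$. Since $u$ has $k-1$ zeros in $(0,\pi)$ (see \cite[Chapter 4]{Zettl}), we have $\theta(\pi)=k\pi$. By integration, $|\om_k-k|\le\|q\|_{L^1}/(\pi\om_k)$. The result follows because $\om_k\to\infty$.
\end{proof}

The delicate case of the theorem is (b) with $n=2$. There the perturbation $(\om_k-k)\xi$ has the same order as the lower bound we want for $\|\om_k\xi\|$, and its constant is not small. We handle it with Schmidt's game.

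In this game, two numbers $a,b\in(0,1)$ are given. Bob and Alice choose in turn closed Euclidean balls $B_0\supset A_0\supset B_1\supset A_1\supset\cdots$ in $\R^m$, with $\diam A_i=a\diam B_i$ and $\diam B_{i+1}=b\diam A_i$. A set is \emph{$a$-winning} if, for every $b$ and every $B_0$, Alice can force the common point of the balls to belong to it.

\begin{lem}[W.~M.~Schmidt \cite{Schmidt66,Schmidt69}]\label{schmidt}
An $a$-winning set has dimension $m$ in every nonempty open subset of $\R^m$. A countable intersection of $a$-winning sets is $a$-winning. The set $\mathrm{Bad}_m:=\{\xi\in\R^m:\inf_{k\ge1}k^{1/m}\|k\xi\|>0\}$ is $1/2$-winning.
\end{lem}

\begin{prop}\label{game}
If $(\om_k)$ is as in Lemma \ref{prufer}, then $\{\xi\in\R:\liminf k\|\om_k\xi\|>0\}$ is $1/3$-winning.
\end{prop}
\begin{proof}
Set $\kappa:=b/3$, $\ell_i:=|B_i|=\kappa^i\ell_0$ and $K_i:=(2\ell_i)^{-1/2}$. After some arbitrary moves and a renumbering, we may assume that $K_0>k_0$. Let $L:=\max_{B_0}|\xi|$.

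Alice will always choose the left or the right third of $B_i$. An interval shorter than $\ell_i/3$ cannot meet both. Hence, given finitely many such intervals, she can avoid at least half of them at round $i$.

1. \emph{The even rounds.} These follow Schmidt's strategy for badly approximable numbers. Fix $c_0>0$ with $2c_0<\ell_0/3$ and $4c_0\kappa^{-2}<1/3$. At an even round $i$, consider the intervals $|\xi-p/k|\le c_0/k^2$ with $p\in\Z$ and $K_{i-2}\le k<K_i$ (with $1\le k<K_0$ if $i=0$). They are shorter than $\ell_i/3$. The centers of those which meet $B_i$ are less than $2\ell_i=K_i^{-2}$ apart, so they coincide. Alice avoids the largest of these intervals, hence all of them. Whatever she does at the odd rounds, the outcome belongs to
\begin{equation*}
\mathcal B:=\{\xi:\|k\xi\|\ge c_0/k\text{ for all }k\ge1\}.
\end{equation*}

2. \emph{A counting estimate.} Let $c\in(0,1]$, to be chosen below. For $p\in\Z$ and $k\ge K_0$, set $I(p,k):=\{\xi:|\om_k\xi-p|\le c/k\}$. We call $(p,k)$ \emph{active} at round $i$ if $k<K_i$ and $I(p,k)$ meets $B_i\cap\mathcal B$. We claim that, for every $K\ge1$, at most
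\begin{equation*}
N_0:=1+2(2+ML)/c_0
\end{equation*}
pairs with $K\le k<2K$ are active at round $i$. If there is such a pair, fix $\xi_*\in B_i\cap\mathcal B$. Each active pair in this range satisfies
\begin{equation*}
|k\xi_*-p|\le k\ell_i+\frac{ML}{k}+\frac ck\le\frac{2+ML}{K},
\end{equation*}
because $k^2\ell_i<1/2$. Since $\xi_*\in\mathcal B$, the numbers $k\xi_*-p$ attached to distinct pairs in this range are at least $c_0/K$ apart. The claim follows. Note that $N_0$ does not depend on $c$.

3. \emph{The odd rounds.} Choose an integer $h\ge1$ such that $N_0(1+h\log_2(1/\kappa))<2^h$, and set $c:=\kappa^{4h}/25$. Let $i$ be a positive multiple of $2h$. Since $K_i/K_{i-2h}=\kappa^{-h}$, fewer than $2^h$ pairs with $K_{i-2h}\le k<K_i$ are active at round $i$. Their intervals have length
\begin{equation*}
\frac{2c}{k\om_k}\le\frac{4c}{k^2}\le8c\,\ell_{i-2h}<\frac{\ell_{i+2h}}3.
\end{equation*}
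At each of the $h$ rounds $i+1,i+3,\ldots,i+2h-1$, Alice avoids at least half of those which remain. So none of them meets $B_{i+2h}$. The outcome $\xi$ lies in $B_i\cap\mathcal B$, so it also avoids the intervals of the inactive pairs in this range. As $i$ varies, we obtain $\|\om_k\xi\|>c/k$ for all $k\ge K_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MRstring}]
By Dirichlet's theorem \cite[Chapter I]{Cassels}, each $\xi\in\R^m$ satisfies $\|k\xi\|\le k^{-1/m}$ for infinitely many $k$. By Lemma \ref{prufer},
\begin{equation}\label{dirichlet}
\|\om_k\xi\|\le(1+M|\xi|)k^{-1/m}\qquad\text{for infinitely many }k.
\end{equation}
Hence $W_\alpha=\R^m$ if $\alpha<1/m$, which proves (a).

Let $\alpha=1/m$. The complement of $R\cup W_\alpha$ is contained in the union of the closed sets
\begin{equation*}
F_c:=\{\xi:\|\om_k\xi\|\ge ck^{-1/m}\text{ for all }k\ge k_0\},\qquad c=\tfrac12,\tfrac13,\ldots
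\end{equation*}
Set $\rho_k:=k^{-1/m}/\om_k$. The balls $B(p/\om_k,c\rho_k)$, $p\in\Z^m$, $k\ge k_0$, do not meet $F_c$. By \eqref{dirichlet}, any $\xi$ is within $(1+M|\xi|)\rho_k$ of the center of such a ball for infinitely many $k$. So $F_c$ has no point of Lebesgue density, and it is null.

If $m=1$, the complement of $W_{1/m}$ is $1/3$-winning by Proposition \ref{game}. If $m\ge2$, it contains $\mathrm{Bad}_m$, because $\om_k-k=o(k^{-1/m})$. In both cases, Lemma \ref{schmidt} shows that the intersection of these complements over countably many potentials has dimension $m$ in every nonempty open set. Removing the corresponding countable sets $R$ does not change this. This proves (b).

Assertion (c) is the case $d=1$ of Corollary \ref{gap} below. Its hypothesis holds by Lemma \ref{prufer}, and its proof does not use the present section.
\end{proof}

\begin{rks}${}$
\begin{itemize}
\item For $n=2$, the strategic pairs must depend on the potential. Indeed, for any $\xi$ there is a constant $q>0$ with $\xi\sqrt{1+q}\in\Z$. So the countable family in (b) cannot be replaced by the family of all constants.
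\item For constant $q$, we have $k(\om_k\xi-p)=k(k\xi-p)+q\xi/2+o(1)$. Proposition \ref{game} is thus related to the work of D.~Kleinbock and B.~Weiss \cite{KW}, who used Schmidt games to find binary quadratic forms whose values stay away from prescribed numbers.
\item For $q=0$, assertion (c) reduces to the Jarn\'ik--Besicovitch theorem.
\end{itemize}
\end{rks}

\section{General systems with three or more observations}\label{more}
In this section, $A$ is any operator as in section \ref{setting}, and $n\ge3$, that is, $m\ge2$.

\begin{thm}\label{MRgeneral}
Let $n\ge3$.
\begin{itemize}
\item[(a)] The set of strategic tuples has full measure if
\begin{equation}\label{test}
\int_{\Sigma_\alpha}x^{-(n-2)\alpha}\ud x
\end{equation}
is finite, and it is null otherwise.
\item[(b)] Let $\gamma:=\inf\{e\in\R:\int_{\Sigma_\alpha}x^{-e}\ud x<\infty\}$. If $\gamma>2-n$, the set of non-strategic tuples has dimension
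\begin{equation*}
\min\Big\{n,\ 2+\frac{n-2+\gamma}{1+\alpha}\Big\}.
\end{equation*}
\end{itemize}
\end{thm}

Both parts rest on the next proposition. When the $x_j$ are integers, it follows from Gallagher's theorem \cite{Gallagher}.

\begin{prop}\label{realgallagher}
Let $m\ge2$. Let $x_j\to\infty$ be positive real numbers and $0<\psi_j\le1$. Assume that the intervals $(x_j-\psi_j,x_j+\psi_j)$ are pairwise disjoint and that $\sum\psi_j^m=\infty$. Then $\liminf\|x_j\xi\|/\psi_j=0$ for almost every $\xi\in\R^m$.
\end{prop}

With real denominators there are no reduced fractions. We use instead \emph{primitive} numerators $p\in\Z^m$, that is, those whose coordinates have no common factor. We need two lemmas. The first is a form of the second moment method, and criteria of the same kind are studied in \cite{BHV}.

\begin{lem}\label{moment}
Let $Q\subset\R^m$ be a cube, $m\ge1$, and let $(G_N)$ be a bounded sequence of nonnegative functions in $L^2(Q)$. Assume that there is $c>0$ with $\liminf\int_{Q'}G_N\ge c|Q'|$ for every cube $Q'\subset Q$. Then almost every $\xi\in Q$ satisfies $G_N(\xi)>0$ for infinitely many $N$.
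\end{lem}
\begin{proof}
A subsequence converges weakly to some $G$, and $G\ge c$ almost everywhere by Lebesgue's differentiation theorem. Given $N_1$, let $Z$ be the set where $G_N=0$ for all $N\ge N_1$. Then $c|Z|\le\int_ZG=0$.
\end{proof}

\begin{lem}\label{pick}
Let $x,x',L,\rho>0$ and
\begin{equation*}
\Gamma:=\{(p,p')\in\Z^2:|p/x|\le L,\ |p/x-p'/x'|\le\rho\}.
\end{equation*}
Either $\Gamma$ lies on a line through the origin, or $\#\Gamma\le24L\rho xx'$.
\end{lem}
\begin{proof}
The set $\Gamma$ consists of the integer points of a parallelogram of area $4L\rho xx'$ centered at the origin. If it does not lie on a line through the origin, its convex hull is a lattice polygon and $\#\Gamma\ge3$. By Pick's formula, this polygon has area at least $\#\Gamma/2-1\ge\#\Gamma/6$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{realgallagher}]
Fix $L\ge2$ and $0<\eps\le1/L$. Set $Q:=[1/L,L]^m$, $\rho_j:=\eps\psi_j/x_j$ and $\mu_j:=(2\eps\psi_j)^m$. Let $E_j$ be the union of the disjoint balls $B(p/x_j,\rho_j)$, where $p$ is primitive and $p/x_j\in Q$. Then $|E_j|\le L^m\mu_j$. Primitive vectors have density $1/\zeta(m)$ in the dilates of a fixed cube, by M\"obius inversion. Hence
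\begin{equation}\label{first}
|E_j\cap Q'|/\mu_j\longrightarrow|Q'|/\zeta(m)\qquad\text{for every cube }Q'\subset Q.
\end{equation}

Let $i\ne j$, and suppose that a ball $B(p/x_i,\rho_i)$ of $E_i$ meets a ball $B(p'/x_j,\rho_j)$ of $E_j$. If $p=p'$, then
\begin{equation*}
|p|\,|x_i-x_j|<\eps(\psi_i+\psi_j)\max\{x_i,x_j\}.
\end{equation*}
Since $|p|\ge\max\{x_i,x_j\}/L$, this gives $|x_i-x_j|<\psi_i+\psi_j$, contrary to the hypothesis. So $p$ and $p'$ are distinct primitive vectors with positive coordinates, and they are linearly independent.

It follows that the $m$ points $(p_l,p'_l)\in\Z^2$ do not lie on a line through the origin. They belong to the set $\Gamma$ of Lemma \ref{pick} with $x=x_i$, $x'=x_j$ and $\rho=\rho_i+\rho_j$. Therefore $\#\Gamma\le24L(\rho_i+\rho_j)x_ix_j$. At most $(\#\Gamma)^m$ pairs of balls meet, and each intersection has measure at most $(2\min\{\rho_i,\rho_j\})^m$. Thus
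\begin{equation}\label{second}
|E_i\cap E_j|\le(96L\rho_i\rho_jx_ix_j)^m=(24L)^m\mu_i\mu_j\qquad(i\ne j).
\end{equation}

For each $N$, choose $N'\ge N$ with $S_N:=\sum_{j=N}^{N'}\mu_j\ge1$, and set $G_N:=S_N^{-1}\sum_{j=N}^{N'}\mathbf 1_{E_j}$. By \eqref{second}, $\int G_N^2\le L^m+(24L)^m$. By \eqref{first}, Lemma \ref{moment} applies with $c=1/\zeta(m)$. So almost every $\xi\in Q$ satisfies $\|x_j\xi\|<\eps\psi_j$ for infinitely many $j$. We let $\eps\to0$ and then $L\to\infty$ along sequences. The other orthants are obtained by changing the signs of the coordinates.
\end{proof}

For the dimension, we use a version of the mass transference principle of V.~Beresnevich and S.~Velani \cite{BV}.\footnote{The Hausdorff content $\mathcal H^\sigma_\infty(E)$ is the infimum of $\sum(\diam U_i)^\sigma$ over all countable coverings $(U_i)$ of $E$.}

\begin{lem}[H.~Koivusalo and M.~Rams, {\cite[Corollary 3.4]{KR}}]\label{transference}
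Let $B_i$ be Euclidean balls in a unit cube $Q\subset\R^m$, with radii tending to zero, such that $\limsup B_i$ has full measure in $Q$. Let $0<\sigma<m$, and let $E_i\subset B_i$ be open sets with $\mathcal H^\sigma_\infty(E_i)\ge|B_i|$. Then $\dim\limsup E_i\ge\sigma$.
\end{lem}

It is enough to assume $\mathcal H^\sigma_\infty(E_i)\ge c|B_i|$ with a fixed $c>0$. Indeed, for $\sigma'<\sigma$ and large $i$, we then have $\mathcal H^{\sigma'}_\infty(E_i)\ge(\diam B_i)^{\sigma'-\sigma}\mathcal H^\sigma_\infty(E_i)\ge|B_i|$. Also, balls that are not contained in $Q$ can be discarded without changing $\limsup B_i$ in the interior of $Q$.

\begin{proof}[Proof of Theorem \ref{MRgeneral}]
(a) By Lemma \ref{discrete}(a), the integral \eqref{test} converges if and only if $\sum\delta_j^m$ does. If it converges, $W_\alpha$ is null by Lemma \ref{discrete}(b) with $\sigma=m$, and $R$ is null too. If it diverges, $W_\alpha$ has full measure by Proposition \ref{realgallagher} applied to $(\nu_j,\delta_j)$.

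(b) Set $\sigma_*:=1+(m-1+\gamma)/(1+\alpha)>1$. By Lemma \ref{discrete}(a), the series $\sum\nu_j^{m-\sigma(1+\alpha)}$ converges for $\sigma>\sigma_*$ and diverges for $\sigma<\sigma_*$. Since $\dim R\le1$, Lemma \ref{discrete}(b) gives $\dim(R\cup W_\alpha)\le\min\{m,\sigma_*\}$. It remains to prove that $\dim W_\alpha\ge\sigma$ whenever $1<\sigma<\min\{m,\sigma_*\}$. For such a $\sigma$, we choose $\beta>\alpha$ so close to $\alpha$ that
\begin{equation*}
\sum_jw_j=\infty,\qquad\text{where }w_j:=\nu_j^{m-\sigma(1+\beta)}.
\end{equation*}

We first group the frequencies by a stopping time argument of Calder\'on--Zygmund type. For a half-open dyadic interval $J$ with $|J|\le1$, set $w(J):=\sum_{\nu_j\in J}w_j$, and call $J$ \emph{heavy} if $w(J)\ge|J|^m$. Since $w_j\ge\nu_j^{-\beta m}$, each $\nu_j$ lies in a heavy interval longer than $\nu_j^{-\beta}/2$. Let $J_1,J_2,\ldots$ be the maximal heavy intervals. They are disjoint, they cover the $\nu_j$, and their midpoints $x_i$ tend to infinity. Moreover,
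\begin{equation}\label{length}
|J_i|>\nu_j^{-\beta}/2\qquad\text{whenever }\nu_j\in J_i.
\end{equation}
If $|J_i|<1$, the parent of $J_i$ is not heavy, so $w(J_i)<2^m|J_i|^m$. Hence $\sum|J_i|^m=\infty$, whether or not infinitely many $J_i$ have length $1$.

Let $Q:=[1,2]^m$. For $p\in\Z^m$ with $p/x_i\in Q$, set
\begin{equation*}
E_{i,p}:=\bigcup_{\nu_j\in J_i}B(p/\nu_j,\nu_j^{-1-\beta}).
\end{equation*}
By \eqref{length}, this set lies in the Euclidean ball $B_{i,p}$ of center $p/x_i$ and radius $C|J_i|/x_i$, for a large constant $C$. By Proposition \ref{realgallagher} applied to $(x_i,|J_i|/2)$, almost every point of $Q$ lies in infinitely many $B_{i,p}$.

We now estimate the content of $E_{i,p}$. Let $N$ be the number of $\nu_j$ in $J_i$, and let $\rho:=x_i^{-1-\beta}$. The $N$ balls forming $E_{i,p}$ have radii $\asymp\rho$. Their centers lie on a line, and they are at least a constant times $x_i^{-1-\alpha}\ge\rho$ apart. Spread the mass $1/N$ uniformly on each ball. A set of diameter $\ell$ receives a mass $O(N^{-1}(\ell/\rho)^m)$ if $\ell\le\rho$, and $O(N^{-1}\ell/\rho)$ if $\ell\ge\rho$. As $1<\sigma<m$, both bounds are $O(N^{-1}(\ell/\rho)^\sigma)$. Therefore
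\begin{equation*}
\mathcal H^\sigma_\infty(E_{i,p})\ge c_1N\rho^\sigma\ge c_2x_i^{-m}w(J_i)\ge c_2(|J_i|/x_i)^m\ge c_3|B_{i,p}|,
\end{equation*}
with positive constants independent of $i$ and $p$. By Lemma \ref{transference}, $\limsup E_{i,p}$ has dimension at least $\sigma$. Its points satisfy $\|\nu_j\xi\|<\nu_j^{-\beta}$ for infinitely many $j$, so they belong to $W_\alpha$.
\end{proof}

The integral \eqref{test} converges for every spectrum when $\alpha>1/(n-2)$. In fact, the instants can then be chosen independently of the system, and this remains possible at the endpoint. The following elementary statement is a quantitative counterpart of the three snapshot results of \cite{CGKW}.

\begin{prop}\label{universal}
Let $n\ge3$, $\xi_m\ne0$ and $\theta:=(\xi_1,\ldots,\xi_{m-1})/\xi_m$. If
\begin{equation}\label{ratio}
\inf_{k\ge1}k^\alpha\|k\theta\|>0,
\end{equation}
the tuple is strategic for every $A$. If $\Sigma$ contains a half-line, \eqref{ratio} is also necessary.
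\end{prop}
\begin{proof}
Let $\om>0$ and let $k$ be an integer nearest to $\om\xi_m$. Then $\|k\theta\|\le(1+|\theta|)\|\om\xi\|$. If $\om\xi\in\Z^m$, or if $\om$ is large, we have $1\le|k|\le2\om|\xi_m|$. So \eqref{ratio} implies $\xi\notin R\cup W_\alpha$. If \eqref{ratio} fails, then $\liminf k^\alpha\|k\theta\|=0$. Since $\|\om\xi\|=\|k\theta\|$ for $\om=k/|\xi_m|$, we get $\xi\in W_\alpha$ when $\Sigma$ contains a half-line.
\end{proof}

\begin{rk}
For $\alpha=1/(n-2)$, condition \eqref{ratio} means that $\theta\in\mathrm{Bad}_{n-2}$. Since $(t_0,\xi_m,\theta)$ are smooth coordinates on $\{\xi_m\ne0\}$, it defines a set of tuples of dimension $n$. For $\alpha<1/(n-2)$ it never holds, by Dirichlet's theorem. Thus the optimal loss for the wave equation in the whole Euclidean space is $1/(n-2)$, whereas it is $1/(n-1)$ for the string.
\end{rk}

\section{General systems with two observations}\label{two}
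For $n=2$, the integral \eqref{test} is $|\Sigma_\alpha|$. Its divergence does not prevent almost every pair from being strategic, as the remark at the end of this section shows. For $\alpha<1$, divergence at a power rate does.

\begin{thm}\label{MRtwo}
Let $n=2$.
\begin{itemize}
\item[(a)] If $|\Sigma|=0$ and $|\Sigma_\alpha|<\infty$, almost every pair is strategic.
\item[(b)] Assume that $\alpha<1$ and that, for some $\eps>0$, we have $|\Sigma_\alpha\cap[1,K]|\ge K^\eps$ for arbitrarily large $K$. Then the set of strategic pairs is null.
\end{itemize}
\end{thm}

For integer frequencies, much finer results than (b) are known; see \cite{Harman98,AEM,HM}. These works control overlaps by sieving the numerators, and we borrow this idea. Scalar approximation with non-integer sequences was studied by G.~Harman \cite{Harman93,Harman98}, and (b) may overlap with his results for particular spectra. Here we keep the numerators that have one very large prime factor.

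\begin{proof}
Assertion (a) follows from Lemma \ref{discrete} with $e=0$ and $\sigma=1$.

For (b), fix $0<\eta<\min\{\eps,1-\alpha\}/2$. Let $\Omega_K$ be the set of the $\nu_j$ in $[K,2K)$, and let $N:=\#\Omega_K$. We have $N\ge K^{\alpha+2\eta}$ along a sequence $K\to\infty$. Otherwise, Lemma \ref{discrete}(a) would give $|\Sigma_\alpha\cap[1,K]|=O(K^{2\eta})$. We work along this sequence and set $\delta:=K^{-\alpha-\eta}$, so that
\begin{equation}\label{sizes}
K^\eta\le N\delta\qquad\text{and}\qquad K^\eta\le K\delta.
\end{equation}
Let $P$ be the set of integers $p=u\ell$, where $u$ is an integer, $\ell$ is a prime and $1\le u\le K^\eta<\ell$. This representation of $p$ is unique. Fix $L\ge2$, and set $Q:=[1/L,L]$,
\begin{equation*}
\mathcal T:=\{(\nu,p)\in\Omega_K\times P:p/\nu\in Q\},\qquad
G_K:=\frac1{N\delta}\sum_{(\nu,p)\in\mathcal T}\mathbf 1_{B(p/\nu,\,\delta/K)}.
\end{equation*}
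We check the hypotheses of Lemma \ref{moment}.

1. \emph{The first moment.} Let $I\subset Q$ be an interval and $I'$ its middle half. For $\nu\in\Omega_K$ and $u\le K^\eta$, we have $K^{1-\eta}\le\nu/u\le2K$. By the prime number theorem, for large $K$, each interval $(\nu/u)I'$ contains at least $K|I|/(4u\log K)$ primes. These primes exceed $K^\eta$, because $\eta<1/2$. Summing over $u$, we find for each $\nu$ at least $\eta K|I|/4$ elements $p\in P$ with $p/\nu\in I'$. Hence $\int_IG_K\ge\eta|I|/2$ for large $K$.

2. \emph{The second moment.} We have $\int G_K^2\le2Z/(N^2K\delta)$, where $Z$ is the number of ordered pairs of elements $(\nu,p),(\nu',p')$ of $\mathcal T$ such that
\begin{equation}\label{close}
|p/\nu-p'/\nu'|\le2\delta/K.
\end{equation}
Write $p=u\ell$ and $p'=u'\ell'$.

Suppose first that $\ell=\ell'$. There are at most $2LKN$ choices for $(\nu,p)$, and then at most $K^\eta$ for $p'$. By \eqref{close}, $|\nu'-\nu p'/p|\le4L\delta$. The points of $\Omega_K$ are at least $(2K)^{-\alpha}$ apart, so this determines $\nu'$ when $K$ is large. By \eqref{sizes}, this case contributes at most $2LN^2K\delta$ to $Z$.

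Suppose now that $\ell\ne\ell'$. Then $\ell$ does not divide $p'$, so $\gcd(p,p')\le u\le K^\eta$. Fix $\nu$ and $\nu'$, and apply Lemma \ref{pick} with $\rho=2\delta/K$. Either there are at most $192LK\delta$ possible points $(p,p')$, or they are all positive multiples of one primitive vector. In the latter case the multiplier is $\gcd(p,p')$, so there are at most $K^\eta\le K\delta$ of them. This case contributes at most $192LN^2K\delta$ to $Z$.

Thus $(G_K)$ is bounded in $L^2(Q)$. By Lemma \ref{moment}, for almost every $\xi\in Q$ and infinitely many $K$, there is $\nu\in\Omega_K$ with $\|\nu\xi\|<2K^{-\alpha-\eta}$. Such a $\xi$ belongs to $W_\alpha$. We conclude by letting $L\to\infty$ and by symmetry.
\end{proof}

The \emph{exponent of convergence} of an infinite set of frequencies is the infimum of the $e>0$ for which $\sum\om^{-e}$ converges. The set is \emph{uniformly separated} if the distances between its points have a positive lower bound. Its exponent is then at most $1$.

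\begin{cor}\label{gap}
Let $n\ge2$. Assume that $\Sigma$ has finitely many points in each bounded set, and that some uniformly separated subset $\Sigma'$ has the same exponent of convergence $d$ as $\Sigma$.
\begin{itemize}
\item[(a)] If $\alpha<d/(n-1)$, the set of strategic tuples is null.
\item[(b)] If $\alpha>d/(n-1)$, the set of non-strategic tuples has dimension
\begin{equation*}
1+\frac{n-1+d}{1+\alpha}<n.
\end{equation*}
\end{itemize}
\end{cor}
\begin{proof}
(a) The intervals of radius $\om^{-\alpha}$ centered at the large $\om\in\Sigma'$ are disjoint. If $n\ge3$, the integral \eqref{test} diverges because $\sum_{\Sigma'}\om^{-m\alpha}=\infty$. If $n=2$, choose $d'$ with $\alpha<d'<d\le1$. For arbitrarily large $K$, the set $\Sigma'$ has at least $K^{d'}$ points in $[K,2K)$, and so $|\Sigma_\alpha\cap[1,3K]|\ge K^{d'-\alpha}$. Theorem \ref{MRtwo}(b) applies.

(b) The set $R$ is countable, and Lemma \ref{discrete}(b) gives $\dim W_\alpha\le(m+d)/(1+\alpha)$. For the lower bound, take $0<\alpha_0<d/m$ if $d>0$, and $\alpha_0=0$ if $d=0$. Almost every point lies in infinitely many balls $B(p/\om,\om^{-1-\alpha_0})$, with $\om\in\Sigma$, $\om\ge2$ and $p\in\Z^m$. This follows from (a) in the first case and is obvious in the second. Let $\beta>\alpha$ and $\sigma:=m(1+\alpha_0)/(1+\beta)<m$. Then
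\begin{equation*}
\mathcal H^\sigma_\infty\big(B(p/\om,\om^{-1-\beta})\big)\asymp\big|B(p/\om,\om^{-1-\alpha_0})\big|,
\end{equation*}
and a point lying in infinitely many of the smaller balls belongs to $W_\alpha$. Lemma \ref{transference}, applied to the Euclidean balls circumscribed about the larger ones, gives $\dim W_\alpha\ge\sigma$. Let $\beta\to\alpha$ and $\alpha_0\to d/m$.
\end{proof}

\begin{rk}
Theorem \ref{MRgeneral}(a) fails for $n=2$ and every $\alpha>0$, by the mechanism of R.~J.~Duffin and A.~C.~Schaeffer \cite{DS}. Choose integers $U_j$ with $\sum_{u\le U_j}1/u\ge2^j$. Starting from $X_0=1$, choose $X_j$ so large that $X_j/U_j>X_{j-1}+1$ and $U_j(X_j/U_j)^{-\alpha}\le2^{-j}$. The intervals
\begin{equation*}
I_{j,u}:=u^{-1}[X_j,X_j+2^{-j}],\qquad j\ge1,\quad u=1,\ldots,U_j,
\end{equation*}
are disjoint and have infinite total length. Let $A$ be a diagonal operator whose frequencies consist of finitely many points in each $I_{j,u}$, dense enough for $\Sigma_\alpha$ to contain $I_{j,u}$. Then $|\Sigma_\alpha|=\infty$. However, if $\om\in I_{j,u}$ and $\|\om\xi\|\le\om^{-\alpha}$, then $\|X_j\xi\|\le(1+|\xi|)2^{-j}$. By the Borel--Cantelli lemma, $W_\alpha$ is null. So almost every pair is strategic.
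\end{rk}

\section{Application to beams, plates and membranes}\label{other}
The Dirichlet Laplacian on the rectangle $(0,a)\times(0,b)$ has the eigenvalues $\lambda_{k,l}=\pi^2(k^2/a^2+l^2/b^2)$, $k,l\ge1$. They need not be separated, but a standard counting argument provides a large separated subset for all $a,b>0$.

\begin{lem}\label{rectangle}
There is a set $\Lambda$ of these eigenvalues, at mutual distances at least $1$, such that $\sum_{\lambda\in\Lambda}1/\lambda=\infty$.
\end{lem}
\begin{proof}
For an integer $T\ge2$, let $f(h)$ be the number of solutions of $k^2-k'^2=h$ with $1\le k,k'\le T$. We have $f(0)=T$. By factorization, $\sum_{h>0}f(h)^2$ is at most the number of solutions of $u_1u_2=u_3u_4$ in positive integers not exceeding $2T$. Writing $u_1/u_3=u_4/u_2=v/w$ in lowest terms, we bound this number by $\sum_{v,w\le2T}(2T/\max\{v,w\})^2$. Hence $\sum_hf(h)^2=O(T^2\log T)$.

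The number of quadruples of indices at most $T$ with $|\lambda_{k,l}-\lambda_{k',l'}|\le1$ is the sum of $f(h)f(h')$ over $\pi^2|h/a^2+h'/b^2|\le1$. Each $h$ is paired with $O(1)$ values of $h'$, and conversely. So this sum is $O(T^2\log T)$. By the Cauchy--Schwarz inequality, the $T^2$ numbers $\lambda_{k,l}$, which are $O(T^2)$, occupy at least $cT^2/\log T$ intervals $[v,v+1)$, $v\in\Z$.

Now list all the intervals $[v,v+1)$ that contain an eigenvalue, and take one eigenvalue in every second interval of the list. The resulting set $\Lambda$ has at least $c'X/\log X$ points below $X$ for large $X$. We conclude by partial summation.
\end{proof}

\subsection{Observability of hinged beams and plates}
Here $A$ is the square of the Dirichlet Laplacian on $(0,\pi)$ or on the rectangle. Our space $D^s$ is the space called $D^{2s}$ in \cite{Vest}, so the number of space derivatives lost is $2\alpha$.

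\begin{thm}\label{MRplate}
Let $n\ge2$. Set $\tau:=1/(n-1)$ for the hinged beam, and $\tau:=2/(n-1)$ for a hinged rectangular plate with arbitrary sides.
\begin{itemize}
\item[(a)] If $2\alpha>\tau$, almost every tuple is strategic.
\item[(b)] If $2\alpha<\tau$, or if $2\alpha=\tau$ and $n\ge3$, the set of strategic tuples is null.
\end{itemize}
\end{thm}
\begin{proof}
For the beam, $\Sigma'=\Sigma=\{k^2:k\ge1\}$ and $d=1/2$. For the plate, $\Sigma=\{\lambda_{k,l}\}$ has $O(X)$ points below $X$, and we take $\Sigma'=\Lambda$, so that $d=1$. Corollary \ref{gap} settles the cases $2\alpha\ne\tau$. In both systems $\sum_{\Sigma'}\om^{-d}=\infty$. Hence \eqref{test} diverges when $2\alpha=\tau$, and Theorem \ref{MRgeneral} applies if $n\ge3$.
\end{proof}

\begin{rk}
For the beam the frequencies are integers, and the statement can also be deduced from the classical metric theory \cite{Gallagher,Harman98}. For both systems, (b) is only an almost sure statement. We do not determine the least loss that exceptional tuples may achieve.
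\end{rk}

\subsection{Observability of a rectangular membrane}
Here $A=-\Delta$ on the rectangle, with Dirichlet conditions, and $\Sigma=\{\sqrt{\lambda_{k,l}}\}$.

\begin{thm}
Let $n\ge3$. For every rectangle, the set of strategic tuples has full measure if $\alpha>1/(n-2)$ and is null if $\alpha\le1/(n-2)$. For $\alpha=1/(n-2)$, it has dimension $n$.
\end{thm}
\begin{proof}
If $\alpha>1/(n-2)$, the integral \eqref{test} converges. If $\alpha\le1/(n-2)$, then $\alpha\le1$, and $\Sigma_\alpha$ contains the open intervals of center $\sqrt\lambda$ and radius $1/(6\sqrt\lambda)$, for $\lambda\in\Lambda$, $\lambda\ge4$. They are disjoint, since $\sqrt{\lambda+1}-\sqrt\lambda\ge1/(3\sqrt\lambda)$. So \eqref{test} is at least
\begin{equation*}
\int_{\Sigma_\alpha}\frac{\mathrm dx}x\ge c\sum_{\lambda\in\Lambda,\ \lambda\ge4}\frac1\lambda=\infty.
\end{equation*}
Theorem \ref{MRgeneral} gives the assertions on the measure. The last assertion follows from Proposition \ref{universal} and the remark after it.
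\end{proof}

\end{document}
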